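\documentclass[11pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\one}{\mathbf{1}}

\title{The Global Landscape of MF-OMO:\\ When Gradient Descent Solves a Mean-Field Game}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
MF-OMO, due to Guo, Hu and Zhang, is a nonconvex optimization problem whose zeros are the Nash equilibria of a discrete-time mean-field game. Projected gradient descent is known to solve it from a starting point near an equilibrium. This paper describes the global landscape, for smooth games in which no policy empties a state. The answer depends on the scale of the rewards. With large rewards, every game with at least two states and five periods has spurious local minima. With small rewards, MF-OMO is gradient dominated under all additive reward shifts if and only if the equilibrium is unique and locally Lipschitz in the shift. Projected gradient descent then converges linearly from every initial policy, with complexity polynomial in the size of the game and a condition number. Neither monotonicity nor contractivity is needed, and the transitions may depend on the population. Finally, the barriers of MF-OMO become negligible for small rewards exactly when every shifted game has a connected equilibrium set. In all other cases, every continuous optimization formulation has spurious local minima for an open set of shifts.
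\end{abstract}

\section{Introduction}

Mean-field games \cite{HMC,LL} describe the Nash equilibria of large populations through two coupled conditions: a representative player responds optimally to the population, and the population evolves as this player does. Most algorithms alternate between the two conditions, and their convergence proofs use contractivity or monotonicity.

Guo, Hu and Zhang \cite{GHZ} took another route. They combined both conditions into one smooth objective, called MF-OMO, over a simple convex set. They proved that projected gradient descent (PGD) approaches the equilibrium set when it starts close enough to an equilibrium. No rate is given, and the guarantee in the recent monograph \cite{GL} is also local. An efficient global method for all games is unlikely, because the problem is PPAD-complete \cite{YGH}. This leaves a natural question. For which games does descent on MF-OMO succeed from everywhere, and could another objective succeed on more games?

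\paragraph{Our work and approach.}
A positive affine change of the rewards leaves the game unchanged, but it changes MF-OMO. When the rewards are large, MF-OMO has at least $2^S-2$ spurious local minimizers, where $S$ is the number of states, even if the game is strongly monotone (Proposition \ref{prop:traps}).

When the rewards are small, the landscape is governed by the response of the equilibrium to constant shifts of the rewards. Call a game well-posed if this response is single-valued and locally Lipschitz. For such games, MF-OMO is gradient dominated (Theorem \ref{thm:pl}). As a result, the algorithm of \cite{GHZ}, applied to the rescaled game, converges linearly from any initial policy with a polynomial iteration bound (Corollary \ref{cor:pgd}). The proof shows that a point of small slope is almost an equilibrium of a shifted game, and obtains a descent direction from the linearization of that game. Well-posedness is also necessary (Theorem \ref{thm:iff}).

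We then compare MF-OMO with all continuous formulations, allowing arbitrary auxiliary variables (Theorem \ref{thm:dich}). If every shifted game has a connected equilibrium set, the barriers of MF-OMO become negligible as the rewards are scaled down. Otherwise, every formulation has a barrier for an open set of shifts. This dichotomy needs neither uniqueness nor Lipschitz dependence.

\paragraph{Related work.}
Global convergence is known for contractive games \cite{GHXZ}, and for monotone games with population-independent transitions \cite{Perolat,HZ,IAA,ABS}. Guillou et al.\ \cite{Guillou} recently obtained a geometric rate under strong monotonicity in the state marginals and a full-support condition. We know of no earlier global result for MF-OMO. Well-posed games need not be monotone or contractive, and their transitions may depend on the population, so that the consistent flows need not form a convex set.

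Several of our tools come from complementarity theory. Conditions under which the stationary points of a merit function are solutions are classical \cite{CPS,FP}. The closest objective is that of Friedlander, Mart\'inez and Santos \cite{FMS}, who raise the complementarity term to a power larger than one; see also Mor\'e \cite{More}. MF-OMO uses the power one, which is what makes Proposition \ref{prop:traps} possible. Lemma \ref{lem:reg} adapts to reward shifts the known relation between Lipschitz stability and determinants of equal sign \cite{Kojima,Robinson,FFK}. The path argument in Lemma \ref{lem:fold} follows Harsanyi \cite{Harsanyi}. Topological obstructions to convergent game dynamics, for specially constructed games, appear in \cite{MPPS,SFJP}.

\section{Problem setup}

We use the model of \cite{GHZ}, and cite its results by their arXiv numbers. A game $G$ has times $t=0,\dots,T$, finite state and action spaces $\mathcal S,\mathcal A$ of sizes $S,A$, an initial law $\mu_0$, rewards $r_t(s,a,L_t)$ and transitions $P_t(s'|s,a,L_t)$. The mean-field flow $L$ belongs to $\cL=\Delta(\mathcal S\times\mathcal A)^{T+1}\subset\R^n$, where $n=SA(T+1)$. We index $\R^n$ by $i=(t,s,a)$, and write $m^L_t(s)=\sum_aL_t(s,a)$ for the mass of a state. Norms are Euclidean unless marked otherwise.

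Let $\Gamma(\pi)$ be the flow generated when all players use the policy $\pi$. Let $\Pi(L)$ be the set of policies with $L_t(s,a)=m^L_t(s)\pi_t(a|s)$. The exploitability $\mathrm{Expl}(\pi)$ is the largest gain from deviating from $\pi$ against $\Gamma(\pi)$. An \emph{equilibrium flow} is a flow $\Gamma(\pi)$ with $\mathrm{Expl}(\pi)=0$. One exists whenever the data are continuous \cite[Proposition 1]{GHZ}. The following assumptions hold throughout.

\begin{assumption}\label{as:smooth}
The functions $r_t$ and $P_t$ are $C^2$ in $L_t$ near the simplex. On the simplex, they and their partial derivatives up to order two are bounded by $\Lambda\ge1$.
\end{assumption}

\begin{assumption}\label{as:pos}
No policy empties a state: $m_t^{\Gamma(\pi)}(s)>0$ for all $\pi,t,s$.
\end{assumption}

We may take $\sum_{s'}P_t(s'|s,a,L_t)=1$ off the simplex as well. Assumption \ref{as:pos} holds, for instance, if $\mu_0>0$ and every action leaves the state unchanged with positive probability.

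\paragraph{MF-OMO.}
For $\theta=(V,z,L)\in\R^{S(T+1)}\times\R^n\times\cL$, set $V_{T+1}=0$ and define the residuals
\begin{align*}
u_0(s)&=m^L_0(s)-\mu_0(s),\qquad u_{t+1}(s')=m^L_{t+1}(s')-\sum_{s,a}L_t(s,a)P_t(s'|s,a,L_t),\\
\rho_t(s,a)&=V_t(s)-r_t(s,a,L_t)-\sum_{s'}P_t(s'|s,a,L_t)V_{t+1}(s')-z_t(s,a).
\end{align*}
Let $r_{\max}=\sup|r_t(s,a,L_t)|$. MF-OMO is the problem
\begin{equation}\label{eq:omo}
\begin{array}{ll}
\text{minimize}&\|u\|^2+\|\rho\|^2+z^\top L\\[2pt]
\text{subject to}&L\in\cL,\quad z\ge0,\quad \|z\|_1\le SA(T^2+T+2)r_{\max},\quad \|V\|\le\frac{S(T+1)(T+2)}{2}r_{\max}.
\end{array}
\end{equation}
The variable $y$ of \cite{GHZ} is $(V_1,\dots,V_T,-V_0)$.

\paragraph{Scale of the rewards.}
Replace $r$ by $\lambda(r+C)$ with $\lambda>0$. Write the first two variables of \eqref{eq:omo} as $\lambda(V+Cw)$ and $\lambda z$, where $w_t(s)=T-t+1$. The problem becomes that of minimizing
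\begin{equation}\label{eq:f}
f_\lambda(\theta)=\|u\|^2+\lambda^2\|\rho\|^2+\lambda z^\top L
\quad\text{over}\quad
\Theta=\{\theta:(V,z)\in\cK,\ z\ge0,\ L\in\cL\}.
\end{equation}
Here $\rho$ refers to the original rewards, and the compact convex set $\cK$ depends on $C$ but not on $\lambda$. Put
\[
\bar r=\max_{L\in\cL}\|r(L)\|,\qquad R=\bar r+2.
\]
We call a compact convex set $\cK$ \emph{wide} for $G$ if it contains the cube $\|(V,z)\|_\infty\le4(T+1)R$, and we study \eqref{eq:f} for any wide $\cK$.

If $S\ge2$ and $C=20(T+1)R$, the bounds in \eqref{eq:omo} give a wide set. Indeed, they admit all $(V,z)$ with $\|z\|_1\le n(C-R)$ and $\|V+Cw\|\le\|w\|_1(C-R)$. On the cube, $\|V+Cw\|\le\|w\|_1(4(T+1)R+C/\sqrt2)$, so both inequalities hold.

The \emph{slope} of $f$ at $\theta\in\Theta$ is $|\partial f|(\theta)=\mathrm{dist}(0,\nabla f(\theta)+N_\Theta(\theta))$, where $N_\Theta$ is the normal cone. Equivalently, it is the least $\varepsilon\ge0$ such that
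\begin{equation}\label{eq:slope}
\nabla f(\theta)^\top(\theta'-\theta)\ge-\varepsilon\|\theta'-\theta\|\qquad\text{for all }\theta'\in\Theta.
\end{equation}
A point is \emph{stationary} if its slope is zero. A stationary point or local minimizer is \emph{spurious} if $f>0$ there. We call $f$ \emph{gradient dominated} with constant $c>0$ if $|\partial f|^2\ge cf$ on $\Theta$.

\paragraph{Reward shifts.}
For $q\in\R^n$, let $G_q$ be the game with rewards $r+q$. Its objective $f_{\lambda,q}$ is \eqref{eq:f} with $\rho-q$ in place of $\rho$.

\begin{definition}[Well-posed game]
The game $G$ is \emph{well-posed} on an open set $\cQ\subseteq\R^n$ if $G_q$ has a unique equilibrium flow for each $q\in\cQ$, and this flow is locally Lipschitz in $q$.
\end{definition}

The equilibria of all shifted games are described by the sets
\[
\mathcal C=\{\theta:z\ge0,\ L\in\cL,\ z^\top L=0\},\qquad \cE=\{\theta\in\mathcal C:u=0\}.
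\]
By the definition of $\rho$, every $\theta$ satisfies
\[
V_t(s)=\max_a\Big\{(r+\rho)_t(s,a)+\sum_{s'}P_t(s'|s,a,L_t)V_{t+1}(s')\Big\}+\min_az_t(s,a).
\]
On $\cE$ the last term vanishes by Assumption \ref{as:pos}. So $V$ is the optimal value for the rewards $r+\rho$, and $L$ uses only optimal actions. Hence $\theta\mapsto(\rho,L)$ is a homeomorphism from $\cE$ onto the set of pairs $(q,L)$ in which $L$ is an equilibrium flow of $G_q$. Backward induction also gives
\begin{equation}\label{eq:bound}
\|(V,z)\|_\infty\le2(T+1)(\bar r+\|\rho\|+1)\qquad\text{if }0\le\min_az_t(s,a)\le1\text{ for all }t,s.
\end{equation}
Thus the surjection $\rho:\cE\to\R^n$ is proper. When $\|\rho\|\le R$, the bound \eqref{eq:bound} places $(V,z)$ in the interior of every wide set.

\paragraph{Example of a well-posed game that is not monotone.}
Take $T=0$, $\mathcal S=\mathbb Z/3\mathbb Z$, $\mathcal A=\{0,1\}$ and $\mu_0$ uniform. With $x_s=L_0(s,1)$, let action $0$ pay $0$ and let action $1$ pay $1-x_s-5x_{s-1}$. The equilibria of $G_q$ solve an affine variational inequality on a box with matrix $I+5\Sigma$, where $\Sigma$ is the cyclic shift. Its principal minors equal $1$ or $126$, so the solution is unique and piecewise affine in $q$ \cite{FP}. The matrix has an eigenvalue with real part $-3/2$, so the game is not monotone. At the equilibrium $x_s=1/6$, online mirror descent \cite{Perolat} with step $\eta$ has Jacobian $I-\eta(I+5\Sigma)/12$, and is therefore unstable for every $\eta>0$. Section \ref{sec:ext} gives dynamic examples.

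\paragraph{Example showing why shifts are needed.}
Take $T=0$, one state, and two actions paying $0$ and $1+x$, where $x$ is the mass on the second action. That action is strictly dominant, so the equilibrium is unique. At $x=0$, $z=0$, $V=1/2$, the derivatives of $f_\lambda$ in $x$ and in the two coordinates of $z$ are $\lambda^2$, $\lambda-\lambda^2$ and $\lambda^2$, and $V$ is optimal. This is a spurious local minimizer for every $\lambda<1$. Uniqueness at the given rewards is therefore not enough.

\section{Global convergence of PGD on MF-OMO}

\subsection{Large rewards}

We start with an obstruction that is present in every game. The optimizer can move all mass out of some states and assign them values that are too high. The complementarity term then prevents the mass from returning.

\begin{proposition}\label{prop:traps}
Suppose that $S\ge2$, $T\ge4$, the rewards are nonnegative and $r_{\max}\ge1$. For every nonempty proper subset $\cU\subset\mathcal S$, problem \eqref{eq:omo} has a spurious local minimizer at which $m_0^L$ vanishes exactly on $\cU$.
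\end{proposition}

\subsection{Small rewards}

To measure the sensitivity of equilibria, let
\[
\mathcal X=\{\dot\theta=(\dot V,\dot z,\dot L):\one^\top\dot L_t=0\text{ for all }t\},\qquad
\mathcal Y=\{e\in\R^{S(T+1)}:\one^\top e_t=0\text{ for all }t\}.
\]
Note that $u$ maps $\cL$ into $\mathcal Y$. For $\alpha\in[0,1]^n$, define $J(\theta,\alpha):\mathcal X\to\mathcal Y\times\R^n\times\R^n$ by
\[
J(\theta,\alpha)\dot\theta=\Big(Du(L)\dot L,\ D\rho(\theta)\dot\theta,\ \big(\alpha_i\dot L_i+(1-\alpha_i)\dot z_i\big)_i\Big).
\]
The two spaces have the same dimension. We say that $\alpha$ is \emph{adapted} to $\theta\in\mathcal C$ if $\alpha_iL_i=(1-\alpha_i)z_i=0$ for all $i$. A point $\theta\in\cE$ is \emph{regular} if $J(\theta,\alpha)$ is invertible for every adapted $\alpha$.

\begin{definition}[Condition number]\label{def:kappa}
A number $\kappa\ge1$ is a \emph{condition number} of $G$ if
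\begin{itemize}
\item[1)] $m^L_t(s)\ge1/\kappa$ for all $t,s$ whenever $L\in\cL$ and $\|u\|\le1/\kappa$;
\item[2)] $\|J(\theta,\alpha)^{-1}\|\le\kappa$ whenever $\theta\in\mathcal C$, $\|u\|\le1/\kappa$, $\|\rho\|\le R$ and $\alpha$ is adapted to $\theta$.
\end{itemize}
\end{definition}

\begin{lemma}\label{lem:reg}
If $G$ is well-posed on $\cQ$, then every $\theta\in\cE$ with $\rho\in\cQ$ is regular. If every $\theta\in\cE$ with $\|\rho\|\le R$ is regular, then $G$ has a condition number.
\end{lemma}

The next two results therefore apply whenever $G$ is well-posed near the ball $\|q\|\le R$.

\begin{theorem}[Gradient domination]\label{thm:pl}
Let $\kappa$ be a condition number of $G$. Let $\cK$ be wide and $H=\max_{\cK}\|(V,z)\|$. There is a universal polynomial $p=p(n,\Lambda,H,\kappa)\ge1$ such that
\begin{equation}\label{eq:pl}
|\partial f_\lambda|^2\ge\frac{\lambda^4}{p}\,f_\lambda
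\end{equation}
holds in the following two cases:
\begin{itemize}
\item for $\lambda\le1/p$, on the set $\{f_\lambda\le1/(4\kappa^2)\}$, which contains every $\theta\in\Theta$ with $u=0$;
\item for $\lambda\le p^{-T-2}$, on all of $\Theta$.
\end{itemize}
\end{theorem}

\begin{corollary}[Global linear convergence]\label{cor:pgd}
Suppose that $S\ge2$ and that $\kappa$ is a condition number of $G$. Apply PGD to problem \eqref{eq:omo} for the rewards $\lambda(r+C)$, with $C=20(T+1)R$. Use the step $1/M$, where $M=\mathrm{poly}(n,\Lambda)$ bounds the Lipschitz constant of the gradient for all $\lambda\le1$.
\begin{itemize}
\item Let $\lambda=1/p$, and start at any feasible point whose flow is $\Gamma(\pi^0)$ for an arbitrary policy $\pi^0$. Then the flows $L^k$ converge linearly to an equilibrium flow of $G$. For $\epsilon\in(0,1)$, every $\pi\in\Pi(L^k)$ has $\mathrm{Expl}(\pi)\le\epsilon$ in $G$ once $k\ge\mathrm{poly}(n,\Lambda,\kappa)\log(2/\epsilon)$.
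\item If $\lambda\le p^{-T-2}$, linear convergence holds from every feasible point.
\end{itemize}
\end{corollary}

\begin{remark}
We have not optimized the polynomials, and $\kappa$ may be exponentially large in $n$. Since exploitability is computable, one can search for a suitable $\lambda$ without knowing $\kappa$.
\end{remark}

\subsection{Necessity of well-posedness}

\begin{theorem}\label{thm:iff}
The following statements are equivalent.
\begin{itemize}
\item[(a)] $G$ is well-posed on $\R^n$.
\item[(b)] For every bounded $\cQ\subset\R^n$, every $\cK$ that is wide for all $G_q$ with $q\in\cQ$, and every sufficiently small $\lambda$, the functions $f_{\lambda,q}$, $q\in\cQ$, are gradient dominated with a common constant.
\item[(c)] For every bounded $\cQ$, the conclusion of (b) holds for some such $\cK$ and some $\lambda>0$.
\end{itemize}
Suppose in addition that $r$ is affine in $L$ and that $P$ is independent of $L$. Then (a) holds if and only if every $G_q$ has a unique equilibrium flow. Moreover, gradient domination may be replaced in (b) and (c) by the absence of spurious stationary points.
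\end{theorem}

\section{Comparing MF-OMO with other formulations}

Outside the well-posed class, one might hope to do better with other weights, other penalties or more variables. The following definition covers such changes.

\begin{definition}[Formulation and barrier]
A \emph{formulation} of $G$ over an open set $\cQ$ consists of a compact metric space $X$, a continuous map $\ell:X\to\cL$, and a function $F_q(x)\ge0$ that is jointly continuous on $\cQ\times X$. For each $q\in\cQ$, the image $\ell(\{F_q=0\})$ must be the set of equilibrium flows of $G_q$.

The \emph{barrier} $\beta(F)$ of a function $F\ge0$ is the infimum of all $b\ge0$ with the following property: every $x$ lies in a connected subset of $\{F\le F(x)+b\}$ that contains a zero of $F$.
\end{definition}

MF-OMO is a formulation over any bounded open set of shifts, provided that $\cK$ is wide for all of them. So is the exploitability, with $\ell=\Gamma$. The barrier is the height that one may have to climb to reach an equilibrium. For $f_\lambda$ its natural scale is $\lambda^2$, because $f_\lambda=\lambda^2\|\rho\|^2$ on $\cE$.

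\begin{theorem}[Dichotomy]\label{thm:dich}
~
\begin{itemize}
\item[(i)] Suppose that every $G_q$ has a connected set of equilibrium flows. Then $\beta(f_{\lambda,q})=O(\lambda^{5/2})$ as $\lambda\to0$, for every $q$ and every $\cK$ that is wide for $G_q$.
\item[(ii)] Otherwise, there is a shift $q^\star$ such that every formulation over a neighborhood of $q^\star$ has a positive barrier and a spurious local minimizer for a nonempty open set of shifts. For MF-OMO, there are $c>0$ and a nonempty open set of shifts on which $\beta(f_{\lambda,q})\ge c\lambda^2$ for all $\lambda\le1$.
\end{itemize}
\end{theorem}

In particular, if any formulation is free of barriers for all shifts, then the barriers of $f_{\lambda,q}/\lambda^2$ tend to zero with $\lambda$. Case (i) includes weakly monotone games with population-independent transitions, whose equilibrium sets are convex. It does not exclude spurious stationary points, as Theorem \ref{thm:iff} shows. Case (ii) includes every game with two isolated equilibria.

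\section{Proofs of main results}

\subsection{Proof of Proposition \ref{prop:traps}}

Let $c=\mu_0(\cU)/(S-|\cU|)\le1$. Let $\nu$ be the law equal to $0$ on $\cU$ and to $\mu_0+c$ elsewhere. Take an equilibrium flow $L$ of the game with initial law $\nu$. Let $V$ be the optimal value against $L$, and define $z$ by $\rho=0$. Then $z^\top L=0$, and the entries of $V_t$ and $z_t$ lie in $[0,(T-t+1)r_{\max}]$.

Now add $5$ to $V_0(s)$ and to $z_0(s,a)$ for all $s\in\cU$ and all $a$. We still have $\rho=0$ and $z^\top L=0$, and the objective equals $\|\nu-\mu_0\|^2>0$. With $N=(T+1)(T+2)/2\ge15$,
\[
\|z\|_1\le SA(N+5)r_{\max}\le SA(T^2+T+2)r_{\max},\qquad
\|V\|\le\sqrt S\,(N+5)r_{\max}\le SNr_{\max}.
\]
So the point is feasible. At a nearby feasible point with initial marginal $m$, we have $z_0\ge4$ on $\cU\times\mathcal A$. The objective there is at least
\[
\|m-\mu_0\|^2+4m(\cU)\ge\|\nu-\mu_0\|^2+2(\nu-\mu_0)^\top(m-\nu)+4m(\cU).
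\]
Since $(\nu-\mu_0)^\top(m-\nu)=-\sum_{s\in\cU}(\mu_0(s)+c)m(s)\ge-2m(\cU)$, the point is a local minimizer.\qed

\subsection{Proof of Lemma \ref{lem:reg}}\label{sec:reg}

We first introduce notation that is also used later. Suppose that all masses of $L$ are positive. For each $(t,s)$, choose one index $(t,s,a)$ with $L_t(s,a)>0$ and call it a \emph{pivot}. Given $e\in\mathcal Y$ and the non-pivot coordinates of $\dot L$, forward recursion determines unique pivot coordinates such that $Du\,\dot L=e$. Summing over states shows that $\one^\top\dot L_t=0$ for all $t$.

For $\theta\in\cE$, call an index set $B$ \emph{adapted} if $z_B=0$ and $L_{B^c}=0$. Such a set contains the pivots. Write $J_B=J(\theta,\one_{B^c})$ and
\[
\cM_B=\{\theta':u(L')=0,\ z'_B=0,\ L'_{B^c}=0\},
\]
with no sign constraints. By the same recursion, $\cM_B$ is a $C^2$ manifold of dimension $n$ near $\theta$. Its coordinates are $V'$, $z'_{B^c}$ and the non-pivot entries of $L'_B$. The first and third blocks of $J_B$ are jointly onto, and their common kernel is the tangent space of $\cM_B$. Hence $J_B$ is invertible if and only if $\rho|_{\cM_B}$ is a local diffeomorphism at $\theta$.

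Now let $G$ be well-posed on $\cQ$, and fix $\theta\in\cE$ with $\rho(\theta)\in\cQ$.

\medskip\noindent\textit{Step 1: Each adapted $J_B$ is invertible.}
Near $\theta$, a point of $\cE$ is a Lipschitz function of its shift $\rho$. This holds for $L$ by assumption, and then for $(V,z)$ by the Bellman recursion. The points of $\cM_B$ with $L'_B>0$ and $z'_{B^c}>0$ form an open subset of $\cM_B$ that lies in $\cE$ and accumulates at $\theta$. Tangent vectors at those points near $\theta$ satisfy $\|\dot\theta\|\le c\|D\rho\,\dot\theta\|$, with a fixed $c$. By continuity the same holds at $\theta$.

\medskip\noindent\textit{Step 2: The determinants have the same sign.}
It suffices to compare adapted sets $B$ and $B'=B\cup\{j\}$ with $j\notin B$. After a small move within $\cM_B\cap\cM_{B'}$, which preserves both signs, we may assume that $L_B>0$ and that $z>0$ outside $B'$. The two maps differ in one row, which is $\dot L_j$ for $J_B$ and $\dot z_j$ for $J_{B'}$. Let $\dot\theta$ be annihilated by the common rows and satisfy $\dot L_j=1$. By Cramer's rule, $\dot z_j=\det J_{B'}/\det J_B$.

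Suppose that $\dot z_j=-c<0$. Let $v\in\mathcal X$ have $z_j$-coordinate $c$ and all other coordinates zero. Then $\dot\theta+v$ is tangent to $\cM_{B'}$, and $D\rho(\dot\theta+v)=-c\one_{\{j\}}$. The inverse function theorem gives a curve $\theta+\tau(\dot\theta+v)+o(\tau)$ in $\cM_{B'}$ with shift $\rho(\theta)-\tau c\one_{\{j\}}$. For small $\tau>0$, this curve lies in $\cE$ and has $L_j>0$. The point $\theta+\tau v\in\cE$ has the same shift and has $L_j=0$. This contradicts uniqueness.

Since $\det J(\theta,\alpha)$ is affine in each $\alpha_i$, for adapted $\alpha$ it is a convex combination of the numbers $\det J_B$ with $B$ adapted. It is therefore nonzero, and $\theta$ is regular.

\medskip\noindent\textit{Step 3: Existence of $\kappa$.}
Condition 1) of Definition \ref{def:kappa} holds for all large $\kappa$, by Assumption \ref{as:pos} and compactness. Suppose that condition 2) fails at $(\theta^k,\alpha^k)$ along a sequence $\kappa_k\to\infty$. By condition 1) and \eqref{eq:bound}, a subsequence converges to some $(\theta,\alpha)$. Here $\theta\in\cE$, $\|\rho\|\le R$, and $\alpha$ is adapted to $\theta$. If $\theta$ is regular, the inverses of $J$ are bounded near $(\theta,\alpha)$, a contradiction.\qed

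\subsection{Proof of Theorem \ref{thm:pl}}\label{sec:pl}

In this proof, $O(\cdot)$ hides universal polynomials in $n,\Lambda,H,\kappa$. We take $\lambda\le1/p$, with $p$ large enough for the estimates below. Fix $\theta\in\Theta$ and let $\varepsilon=|\partial f_\lambda|(\theta)$. Since $f_\lambda=O(1)$ on $\Theta$, inequality \eqref{eq:pl} is immediate if $\varepsilon>\lambda^2/H$. So assume that $\varepsilon\le\lambda^2/H$. The first two steps do not use $\kappa$.

\medskip\noindent\textit{Step 1: The flow is almost consistent.}
Fix $t$. The vector $m^L_t-u_t$ is a probability vector. By adding or removing mass in each state, we obtain $L'\in\cL$ with this marginal at time $t$, such that $L'$ agrees with $L$ at all other times and $\|L'-L\|_1=\|u_t\|_1$. Block $t$ of $Du(L)(L'-L)$ equals $-u_t$, block $t+1$ has norm $O(\|u_t\|)$, and the other blocks vanish. The last two terms of $f_\lambda$ have gradient $O(\lambda)$. So \eqref{eq:slope} with $\theta'=(V,z,L')$ gives $\|u_t\|=O(\|u_{t+1}\|+\lambda)$, where $u_{T+1}=0$. By backward induction,
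\begin{equation}\label{eq:u}
\|u\|\le O(1)^{T+1}\lambda.
\end{equation}

\medskip\noindent\textit{Step 2: The shift is bounded and complementarity almost holds.}
The map $(V,z)\mapsto\rho+r(L)$ is linear. Hence \eqref{eq:slope} with $\theta'=(0,0,L)$ gives
\[
2\lambda^2\rho^\top(\rho+r(L))+\lambda z^\top L\le\varepsilon H\le\lambda^2.
\]
Completing the square yields $2\|\rho+r(L)/2\|^2+z^\top L/\lambda\le1+\bar r^2/2$. Therefore
\begin{equation}\label{eq:rho}
\|\rho\|\le R-1,\qquad z^\top L\le\lambda R^2.
\end{equation}

\medskip\noindent\textit{Step 3: An invertible linearization at $\theta$.}
Assume now that $\|u\|\le1/(2\kappa)$. All masses are then at least $1/\kappa$, so $\min_az_t(s,a)\le\kappa\lambda R^2\le1$. By \eqref{eq:bound}, the constraint $(V,z)\in\cK$ is inactive. Let $\omega\in\nabla f_\lambda(\theta)+N_\Theta(\theta)$ have norm $\varepsilon$. There are multipliers $d,g\ge0$, with $d_iz_i=g_iL_i=0$ for all $i$, such that
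\begin{equation}\label{eq:omega}
\omega^\top\dot\theta=2u^\top Du\,\dot L+2\lambda^2\rho^\top D\rho\,\dot\theta+\lambda\sum_i\big[(z_i-g_i)\dot L_i+(L_i-d_i)\dot z_i\big]
\end{equation}
for all $\dot\theta\in\mathcal X$. With the convention $0/0=0$, define
\[
\alpha_i=\begin{cases}z_i/(z_i+L_i)&\text{if }z_i+L_i>0,\\ g_i/(g_i+d_i)&\text{otherwise,}\end{cases}
\qquad\qquad h_i=\frac{z_iL_i}{z_i+L_i}.
\]
In every case, $(z_i-g_i,L_i-d_i)$ is a real multiple of $(\alpha_i,1-\alpha_i)$. When $z_iL_i>0$, the multiple is $z_i+L_i$. Consequently,
\begin{equation}\label{eq:bracket}
\alpha_i\dot L_i+(1-\alpha_i)\dot z_i=h_i\quad\Longrightarrow\quad(z_i-g_i)\dot L_i+(L_i-d_i)\dot z_i=z_iL_i.
\end{equation}

Let $\sigma=(\lambda R^2)^{1/4}$, so that $z_iL_i\le\sigma^4$. Obtain $\hat\theta$ from $\theta$ by setting to zero all entries of $z$ and $L$ that are at most $\sigma$, and then normalizing each $L_t$. We have $\hat\theta\in\mathcal C$ and $\|\hat\theta-\theta\|=O(\sigma)$. Hence $\|u(\hat L)\|\le1/\kappa$ and $\|\rho(\hat\theta)\|\le R$.

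If $\hat L_i>0$, then $\alpha_i\le z_i/L_i\le\sigma^2$. Likewise, if $\hat z_i>0$, then $1-\alpha_i\le\sigma^2$. So some $\hat\alpha$ adapted to $\hat\theta$ satisfies $\|\hat\alpha-\alpha\|_\infty\le\sigma^2$. It follows that
\[
\|J(\theta,\alpha)-J(\hat\theta,\hat\alpha)\|=O(\sigma)\le\frac1{2\kappa},\qquad\text{and hence}\qquad\|J(\theta,\alpha)^{-1}\|\le2\kappa.
\]

\medskip\noindent\textit{Step 4: Gradient domination.}
Take $\dot\theta=J(\theta,\alpha)^{-1}(u,\rho,h)$. By \eqref{eq:omega} and \eqref{eq:bracket},
\[
\omega^\top\dot\theta=2\|u\|^2+2\lambda^2\|\rho\|^2+\lambda z^\top L\ge f_\lambda(\theta).
\]
Since $h_i^2\le z_iL_i$, we also have
\[
\|\dot\theta\|^2\le4\kappa^2\big(\|u\|^2+\|\rho\|^2+z^\top L\big)\le4\kappa^2f_\lambda(\theta)/\lambda^2.
\]
The Cauchy--Schwarz inequality gives $\varepsilon^2\ge\lambda^2f_\lambda(\theta)/(4\kappa^2)$, which implies \eqref{eq:pl}.

It remains to justify the assumption $\|u\|\le1/(2\kappa)$. In the first case of the theorem, it follows from $f_\lambda\le1/(4\kappa^2)$. This sublevel set contains all feasible points with $u=0$, because $f_\lambda=O(\lambda)$ at such points. In the second case, it follows from \eqref{eq:u}.\qed

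\subsection{Proof of Corollary \ref{cor:pgd}}

Let $x^k$ be the iterates and $f$ the objective, in the variables of \eqref{eq:omo}. Up to a translation, these variables are $(\lambda V,\lambda z,L)$. Since $\lambda\le1$, slopes in these variables are at least as large as slopes in $\theta$. So \eqref{eq:pl} remains valid. The standard estimates for a projected gradient step are
\begin{equation}\label{eq:descent}
f(x^k)-f(x^{k+1})\ge\tfrac M2\|x^{k+1}-x^k\|^2,\qquad|\partial f|(x^{k+1})\le2M\|x^{k+1}-x^k\|.
\end{equation}
The values do not increase, so the iterates stay in the region where \eqref{eq:pl} holds. Combining the three inequalities gives
\[
f(x^{k+1})\le\Big(1+\frac{\lambda^4}{8Mp}\Big)^{-1}f(x^k).
\]
The steps have length at most $\sqrt{2f(x^k)/M}$, so $x^k$ converges linearly to a zero of $f$.

By \cite[Theorem 8]{GHZ}, at a feasible point of \eqref{eq:omo} with value $f$, every $\pi\in\Pi(L)$ has exploitability at most $c_0\sqrt f+f$. The constant there is at most a polynomial times $(1+C_P)^{T+2}$, where $C_P$ is a Lipschitz constant of the transitions. Thus $\log c_0\le\mathrm{poly}(n,\Lambda)$. Exploitability in $G$ is $1/\lambda$ times exploitability in the rescaled game, and $H\le\mathrm{poly}(n,\Lambda)$. The iteration bound follows.\qed

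\subsection{Proof of Theorem \ref{thm:iff}}

Assume (a). The maps $J(\theta,\alpha)$ do not depend on the shift. Lemma \ref{lem:reg}, with a larger radius in its Step 3, therefore gives a common condition number for all $G_q$ with $q\in\cQ$. Theorem \ref{thm:pl} then gives (b). Clearly (b) implies (c). Now assume (c).

\medskip\noindent\textit{Step 1: Each adapted $J_B$ is invertible.}
Suppose that $J_B$ is singular at $\theta\in\cE$. Increasing $z$ outside $B$ keeps $\theta$ in $\cE$ and does not change $J_B$, so we may assume that $z_{B^c}>0$. Apply (c) to a ball around $\rho(\theta)$ to obtain $\cK$ and $\lambda$. By singularity, there is a nonzero $(\xi,\zeta,k)\in\mathcal Y\times\R^n\times\R^n$ with
\begin{equation}\label{eq:null}
\xi^\top Du\,\dot L+\zeta^\top D\rho\,\dot\theta=\sum_{i\in B}k_i\dot z_i+\sum_{i\notin B}k_i\dot L_i\qquad\text{for all }\dot\theta\in\mathcal X.
\end{equation}
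Here $\zeta\ne0$, because the first and third blocks of $J_B$ are jointly onto.

Using the pivots, choose $x\in\R^n$ supported in $B$ such that $Du\,x=\lambda^2\xi$, and such that $x_i=2\lambda|k_i|$ whenever $i\in B$ and $L_i=0$. For small $\tau>0$, set
\[
L^\tau=L+\tau x,\qquad\theta^\tau=(V,z,L^\tau)\in\Theta,\qquad q^\tau=\rho(\theta^\tau)-\tau\zeta,\qquad f=f_{\lambda,q^\tau}.
\]
Then $f(\theta^\tau)\ge\lambda^2\tau^2\|\zeta\|^2$ and $u(L^\tau)=\lambda^2\tau\xi+O(\tau^2)$. By \eqref{eq:null},
\[
\nabla f(\theta^\tau)^\top\dot\theta=\lambda\sum_{i\in B}(L^\tau_i+2\lambda\tau k_i)\dot z_i+\lambda\sum_{i\notin B}(z_i+2\lambda\tau k_i)\dot L_i+O(\tau^2)\|\dot\theta\|.
\]
The coefficients in both sums are nonnegative for small $\tau$. Every feasible direction has $\dot z_B\ge0$ and $\dot L_{B^c}\ge0$. So $|\partial f|^2(\theta^\tau)=O(\tau^4)$, which contradicts (c) as $\tau\to0$.

\medskip\noindent\textit{Step 2: Uniqueness.}
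Near any $\theta\in\cE$, the set $\cE$ is covered by the manifolds $\cM_B$ with $B$ adapted to $\theta$. On each of them, $\rho$ is a local diffeomorphism. The fibers of $\rho|_\cE$ are therefore discrete, and they are finite by properness.

Fix $q$, and take $\cK$ and $\lambda$ from (c). The function $f_{\lambda,q}$ has finitely many zeros and no other stationary points. Run PGD on it with a small constant step. By \eqref{eq:descent}, the steps tend to zero and all limit points are stationary, so the iterates converge to one of the zeros. A sufficiently low sublevel set splits into one neighborhood of each zero, and by \eqref{eq:descent} a step cannot pass between these pieces. Since the PGD map is continuous, the basin of each zero is open. These basins partition the connected set $\Theta$, so there is exactly one zero.

\medskip\noindent\textit{Step 3: Lipschitz dependence.}
The map $\rho:\cE\to\R^n$ is now a proper bijection, so its inverse is continuous. Locally, the inverse is a continuous selection from the finitely many $C^1$ maps $(\rho|_{\cM_B})^{-1}$. Such a selection is locally Lipschitz \cite[Section 4.6]{FP}. This proves (a).

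\medskip
Finally, let $r$ be affine and $P$ be independent of $L$. Then $u$ and $\rho$ are affine. The terms $O(\tau^2)$ in Step 1 vanish, so $\theta^\tau$ is a spurious stationary point. Steps 2 and 3 use only the absence of such points. Also, $\cE$ is a finite union of polyhedra, so uniqueness for all $q$ makes the inverse of $\rho|_\cE$ continuous and piecewise affine, hence Lipschitz.\qed

\subsection{Proof of Theorem \ref{thm:dich}}

Part (ii) rests on the fact that some equilibria disappear under arbitrarily small changes of the shift.

\begin{lemma}\label{lem:fold}
Suppose that some $G_{\bar q}$ has a disconnected set of equilibrium flows. Then there are a shift $q^\star$ and a relatively open set $U\subset\cL$ with two properties. The game $G_{q^\star}$ has an equilibrium flow in $U$ and none on $\partial U$. There are shifts arbitrarily close to $q^\star$ with no equilibrium flow in $\overline U$.
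\end{lemma}

\paragraph{Proof of Lemma \ref{lem:fold}.}
Split the equilibrium flows of $G_{\bar q}$ into two nonempty compact sets, with open neighborhoods whose closures are disjoint. If $q^\star=\bar q$ works with one of these neighborhoods, we are done. Otherwise, every shift near $\bar q$ has at least two equilibrium flows. We treat this case.

\medskip\noindent\textit{Step 1: A generic line of shifts.}
By Assumption \ref{as:pos}, we may identify $\cE$ with the set of triples $(V,z,\pi)$ such that $z\ge0$ and $z_i\pi_i=0$ for all $i$. The map $\rho$ is $C^2$ in these variables. Fixing the supports $I$ of $\pi$ and $I'$ of $z$ defines a \emph{stratum}, which is a relatively open polyhedron of dimension $|I|+|I'|\le n$.

Fix an action $a_0$. Let $v_t(s,a)$ equal $0$ if $a=a_0$ and $-1$ otherwise, and let $\mathsf p$ be the orthogonal projection onto $v^\perp$. By Sard's theorem, there is $q^0$ near $\bar q$ such that, on every stratum, $q^0$ is a regular value of $\rho$ and $\mathsf pq^0$ is a regular value of $\mathsf p\circ\rho$. Smoothness $C^2$ suffices because the dimension drops by at most one. Define
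\[
Z=\{\theta\in\cE:\rho(\theta)=q^0+\tau v\text{ for some }\tau=\tau(\theta)\in\R\}.
\]

\medskip\noindent\textit{Step 2: $Z$ is a one-dimensional manifold.}
The set $Z$ meets only strata of dimensions $n$ and $n-1$. Near a point of the first kind, it is an arc. At a point of the second kind, exactly one index $j$ has $\pi_j=z_j=0$. There $\cE$ is locally the union of two half-spaces, given by $\pi_j\ge0=z_j$ and by $z_j\ge0=\pi_j$. On their common wall, $\mathsf p\circ\rho$ has an invertible derivative. By the implicit function theorem, $Z$ is locally the union of two arcs with a common endpoint, parametrized by $\pi_j\ge0$ and by $z_j\ge0$.

The points with $\tau=0$ lie in strata of dimension $n$, and $\rho$ is a local diffeomorphism at them. Hence $Z_+=Z\cap\{\tau\ge0\}$ is a one-dimensional topological manifold with boundary $\{\tau=0\}$. This boundary has at least two points.

\medskip\noindent\textit{Step 3: A compact component.}
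For large $\tau$, the action $a_0$ is the only optimal action at every time and state, against every flow. So the part of $Z_+$ with large $\tau$ is a single ray. The component containing this ray is not compact, and therefore has at most one boundary point. Thus $Z_+$ has another component $Z_1$. The function $\tau$ is bounded on $Z_1$, so $Z_1$ is compact by properness.

Let $\tau^\star=\max_{Z_1}\tau$ and $q^\star=q^0+\tau^\star v$. View $Z_+$ as a closed set of pairs $(\tau,L)$. Since $Z_1$ is compact and open in $Z_+$, its distance from $Z_+\setminus Z_1$ equals $3\delta$ for some $\delta>0$. Let $U$ be the open $\delta$-neighborhood of $\{L:(\tau^\star,L)\in Z_1\}$. For $\tau\in[\tau^\star,\tau^\star+\delta]$, every $(\tau,L)\in Z_+$ with $L\in\overline U$ belongs to $Z_1$. This forces $\tau=\tau^\star$ and $L\in U$, which proves both properties.\qed

\paragraph{Proof of Theorem \ref{thm:dich}(ii).}
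Take $q^\star$ and $U$ from Lemma \ref{lem:fold}, and take any formulation. Choose a zero $x^\star$ of $F_{q^\star}$ with $\ell(x^\star)\in U$. By compactness, there is $c>0$ such that $F_{q^\star}\ge3c$ on $\ell^{-1}(\partial U)$. Consider the shifts $q$ for which
\[
F_q(x^\star)<c,\qquad F_q>2c\ \text{ on }\ell^{-1}(\partial U),\qquad F_q>0\ \text{ on }\ell^{-1}(\overline U).
\]
They form an open set, which is nonempty by the lemma. For such $q$, a connected subset of $\{F_q\le F_q(x^\star)+c\}$ that contains $x^\star$ stays in $\ell^{-1}(U)$. It therefore contains no zero, and $\beta(F_q)\ge c$. A minimizer of $F_q$ over $\ell^{-1}(\overline U)$ lies in the open set $\ell^{-1}(U)$, so it is a spurious local minimizer.

For MF-OMO, apply this argument to $F_q=f_{1,q}$. For $\lambda\le1$ we have $f_{\lambda,q}/\lambda^2\ge f_{1,q}$, with equality at $x^\star\in\cE$. So the three inequalities also hold for $f_{\lambda,q}/\lambda^2$.\qed

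\paragraph{Proof of Theorem \ref{thm:dich}(i).}
We may take $q=0$. Here $O(\cdot)$ hides constants that depend only on $G$ and $\cK$, and $\lambda$ is small.

For $c\le R$, the compact set $\cE_c=\{\theta\in\cE:\|\rho\|\le c\}$ lies in $\Theta$ and contains a zero of $f_\lambda$. It is also connected. Indeed, the fibers of $\rho|_\cE$ are connected, so $\rho$ would map a partition of $\cE_c$ into two nonempty compact sets to such a partition of a ball.

Fix $\theta^0\in\Theta$, and let $W$ be its component in $\{f_\lambda<f_\lambda(\theta^0)+\lambda^3\}$. This component is open in $\Theta$, and $f_\lambda$ exceeds $f_\lambda(\theta^0)$ on its boundary. So $W$ contains a local minimizer $\theta$ with $f_\lambda(\theta)\le f_\lambda(\theta^0)$. Steps 1 and 2 of Section \ref{sec:pl} give
\[
\|u\|=O(\lambda),\qquad\|\rho\|\le R-1,\qquad z^\top L=O(\lambda).
\]

A flow with small residual is determined by its policy $\pi$ and by $u$, through a forward recursion. By Assumption \ref{as:pos}, this recursion defines a Lipschitz map into $\cL$ for all policies and all small $u\in\mathcal Y$, with masses bounded below. So we may use $(V,z,\pi,u)$ as coordinates, and $z_i\pi_i=O(\lambda)$.

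Obtain $\hat\pi$ by setting to zero the entries $\pi_i\le\sqrt\lambda$ and normalizing. Obtain $\hat z$ by setting $z_i$ to zero at all other indices, where $z_i=O(\sqrt\lambda)$. Join $\theta$ to $\hat\theta=(V,\hat z,\hat\pi,0)\in\cE$ by the segment in these coordinates, which has length $O(\sqrt\lambda)$. Along the segment:
\begin{itemize}
\item $\|u\|$ and the entries of $z$ do not increase;
\item $\rho$ changes by $O(\sqrt\lambda)$;
\item each $L_i$ grows by a factor of at most $1+O(\sqrt\lambda)$.
\end{itemize}
Hence the segment stays in $\Theta$ by \eqref{eq:bound}, and $f_\lambda\le f_\lambda(\theta)+O(\lambda^{5/2})$ on it. With $c=\|\rho(\hat\theta)\|$, we have $f_\lambda\le f_\lambda(\hat\theta)$ on $\cE_c$. The union of $W$, the segment and $\cE_c$ connects $\theta^0$ to a zero within the level $f_\lambda(\theta^0)+O(\lambda^{5/2})$.\qed

\section{Extensions}\label{sec:ext}

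This section bounds the condition number in a basic case and derives further classes to which Corollary \ref{cor:pgd} applies.

\begin{proposition}\label{prop:mono}
Suppose that $P$ is independent of $L$ and that $m_t^{\Gamma(\pi)}(s)\ge\delta>0$ for all $\pi,t,s$. Suppose also that, for some $\gamma>0$, we have $\dot L^\top Dr(L)\dot L\le-\gamma\|\dot L\|^2$ for all $L\in\cL$ and all $\dot L$ with $\one^\top\dot L_t=0$. Then every point of $\cE$ is regular, and $G$ has a condition number $\mathrm{poly}(n,\Lambda,1/\gamma,1/\delta)$.
\end{proposition}

\begin{proof}
For $\pi\in\Pi(L)$, the masses of $L$ and $\Gamma(\pi)$ differ by at most $\|u\|_1$. This gives condition 1) of Definition \ref{def:kappa}.

Let $\theta\in\mathcal C$ have positive masses, and let $J(\theta,\alpha)\dot\theta=(e,q,h)$ with $\alpha$ adapted. Subtract from $\dot\theta$ the vector with $\dot V=0$, $\dot z=h$, $\dot L_i=h_i$ off the pivots, and $Du\,\dot L=e$. The transition matrices are stochastic, so its norm is at most $\mathrm{poly}(n)\|(e,h)\|$. Since $\alpha$ vanishes at the pivots, this reduces the estimate to the case $e=0$, $h=0$.

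In that case $\dot L_i\dot z_i\le0$ for all $i$. Multiplying $D\rho\,\dot\theta=q$ by $\dot L$ gives
\[
\dot L^\top q=\dot V^\top Du\,\dot L-\dot L^\top Dr\,\dot L-\dot L^\top\dot z\ge\gamma\|\dot L\|^2,
\]
so $\|\dot L\|\le\|q\|/\gamma$. Backward recursion along the pivots, where $\dot z_i=0$, bounds $\dot V$ polynomially. The remaining rows of $D\rho\,\dot\theta=q$ bound $\dot z$.
\end{proof}

\paragraph{Weakly monotone games.}
Let $S\ge2$, let $P$ be independent of $L$, and suppose that $(r(L)-r(L'))^\top(L-L')\le0$ on $\cL$. Assumption \ref{as:pos} can then be dropped. Replace $r$ by $r-\gamma L$, and mix $P$ and $\mu_0$ with the uniform law with weight $\gamma$. This changes the exploitability of each policy by at most $\mathrm{poly}(n,\Lambda)\gamma$, and Proposition \ref{prop:mono} applies with $\delta=\gamma/S$. PGD on MF-OMO for the modified game therefore finds an $\epsilon$-Nash equilibrium of the original game in $\mathrm{poly}(n,\Lambda,1/\epsilon)$ iterations. For this class, the specialized method of \cite{ABS} has a better dependence on $\epsilon$.

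\paragraph{Population-dependent transitions.}
Suppose that $\mathcal S$ splits into types $\mathcal S_1,\dots,\mathcal S_k$ that players never leave. Let the transitions of type $j$ depend on the flows of the earlier types only. Let its rewards depend on these flows and on its own flow, and be strongly monotone in the latter. The dependence on earlier types may be arbitrarily strong. If $J(\theta,\alpha)\dot\theta=0$ with $\theta\in\cE$ and $\alpha$ adapted, the proof of Proposition \ref{prop:mono} shows that $\dot\theta$ vanishes on $\mathcal S_1$, then on $\mathcal S_2$, and so on. So every point of $\cE$ is regular, and Corollary \ref{cor:pgd} applies.

By the compactness argument in Step 3 of Section \ref{sec:reg}, every $C^2$ game that is sufficiently close to such a game in the $C^1$ norm also has a condition number. In these nearby games, the transitions of every type may depend on the whole population.

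\begin{thebibliography}{99}\small

\bibitem{ABS} U. Ayd{\i}n, T. Ba\c{s}ar and N. Saldi. Monotone inclusion approach to weakly monotone discrete-time finite-horizon mean-field games. arXiv:2608.15079, 2026.

\bibitem{CPS} R. W. Cottle, J.-S. Pang and R. E. Stone. \emph{The Linear Complementarity Problem}. Academic Press, 1992.

\bibitem{FFK} F. Facchinei, A. Fischer and C. Kanzow. Regularity properties of a semismooth reformulation of variational inequalities. \emph{SIAM J. Optim.} 8, 1998.

\bibitem{FP} F. Facchinei and J.-S. Pang. \emph{Finite-Dimensional Variational Inequalities and Complementarity Problems}. Springer, 2003.

\bibitem{FMS} A. Friedlander, J. M. Mart\'inez and S. A. Santos. Solution of linear complementarity problems using minimization with simple bounds. \emph{J. Global Optim.} 6, 1995.

\bibitem{Guillou} A. Guillou, E. Boursier, A. Durmus, E. Moulines and A. Ocello. Mirror-Prox for episodic mean-field games: linear and last-iterate convergence. arXiv:2612.31259, 2026.

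\bibitem{GHXZ} X. Guo, A. Hu, R. Xu and J. Zhang. Learning mean-field games. \emph{NeurIPS}, 2019.

\bibitem{GHZ} X. Guo, A. Hu and J. Zhang. MF-OMO: An optimization formulation of mean-field games. arXiv:2206.09608, 2022.

\bibitem{GL} X. Guo and M. Lauri\`ere. Optimization frameworks \& learning algorithms for discrete-time mean field games. arXiv:2611.01754, 2026.

\bibitem{Harsanyi} J. C. Harsanyi. Oddness of the number of equilibrium points: a new proof. \emph{Int. J. Game Theory} 2, 1973.

\bibitem{HZ} A. Hu and J. Zhang. MF-OML: Online mean-field reinforcement learning with occupation measures for large population games. arXiv:2405.00282, 2024.

\bibitem{HMC} M. Huang, R. P. Malham\'e and P. E. Caines. Large population stochastic dynamic games: closed-loop McKean--Vlasov systems and the Nash certainty equivalence principle. \emph{Commun. Inf. Syst.} 6, 2006.

\bibitem{IAA} N. Isobe, K. Abe and K. Ariu. Last iterate convergence in monotone mean field games. arXiv:2410.05127, 2024.

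\bibitem{Kojima} M. Kojima. Strongly stable stationary solutions in nonlinear programs. In \emph{Analysis and Computation of Fixed Points}, Academic Press, 1980.

\bibitem{LL} J.-M. Lasry and P.-L. Lions. Mean field games. \emph{Japan. J. Math.} 2, 2007.

\bibitem{MPPS} J. Milionis, C. Papadimitriou, G. Piliouras and K. Spendlove. An impossibility theorem in game dynamics. \emph{Proc. Natl. Acad. Sci.} 120, 2023.

\bibitem{More} J. J. Mor\'e. Global methods for nonlinear complementarity problems. \emph{Math. Oper. Res.} 21, 1996.

\bibitem{Perolat} J. P\'erolat et al. Scaling mean field games by online mirror descent. \emph{AAMAS}, 2022.

\bibitem{Robinson} S. M. Robinson. Normal maps induced by linear transformations. \emph{Math. Oper. Res.} 17, 1992.

\bibitem{SFJP} A. Soleymani, G. Farina, P. Jaillet and G. Piliouras. Homological barriers to stable learning of first-order Nash equilibria. arXiv:2611.11693, 2026.

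\bibitem{YGH} B. Yardim, A. Goldman and N. He. When is mean-field reinforcement learning tractable and relevant? \emph{AAMAS}, 2024. arXiv:2402.05757.

\end{thebibliography}
\end{document}
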